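# The price of continuity for sparse solutions of linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A sparsest solution of the linear complementarity problem LCP$(q,M)$ cannot in general be chosen continuously in $q$. We determine how many nonzero entries continuity costs. Let $q$ range over a finite union of polytopes of dimension at most $d$ on which the solution map is nonempty and lower semicontinuous, and let $s\ge1$ be the least number of nonzero entries of a solution at $q$. If $M$ is column sufficient, there is a continuous piecewise affine solution with at most $(d+1)s$ nonzero entries at every such $q$. If $M$ is column adequate, the bound improves to $(k+1)s-k(k-1)/2$ with $k=\min\{d,s-1\}$. This is at most $(s^2+3s-2)/2$, whatever the order and rank of $M$. Both bounds are best possible for all $s$ and $d$, the first for skew-symmetric matrices and the second for symmetric positive semi-definite matrices. Applications to nonnegative least squares and portfolio selection are given.

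**Keywords** Linear complementarity problem · Sparse solution · Continuous selection · Column adequate matrix

**Mathematics Subject Classification** 90C33 · 90C31 · 54C65

## 1 Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with
$$x\ge0,\qquad w=Mx+q\ge0,\qquad x^Tw=0 .$$
Let SOL$(q,M)$ be its solution set, and let $\|x\|_0$ count the nonzero entries of $x$. A solution is called *sparse* if it attains
$$\sigma(q)=\min\{\|x\|_0:\ x\in \mathrm{SOL}(q,M)\}.$$

Chen and Xiang [2] proved that $\sigma(q)\le\operatorname{rank}(M)$. For column adequate, positive semi-definite and column sufficient matrices, they gave restricted isometry conditions for the uniqueness of the sparse solution. They also observed that sparsity is sensitive to $q$ [2, Remark 3.1].

In many applications $q$ varies and the solution must follow it continuously. Examples are time-stepping schemes for differential complementarity systems [1] and the Markowitz efficient frontier [10]. For a Z-matrix there is no conflict with sparsity. The least element solution is sparse, and it is continuous in $q$ because it is the unique solution of a linear program with right-hand side $-q$ [2,3].

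For other matrices there is a conflict. Take $M=A^TA$ and $q=-A^Tf$ with
$$A=\begin{pmatrix}1&-1&0&0\\0&0&1&-1\\1&1&1&1\end{pmatrix}.$$
For $0<t<1$, the unique sparse solutions at $f=(t,0,1)$ and $f=(0,t,1)$ are $\frac12(1+t,1-t,0,0)$ and $\frac12(0,0,1+t,1-t)$. Their limits as $t\downarrow0$ differ. This leads to the question of this paper.

*How sparse can a solution be, compared with $\sigma(q)$, if it has to depend continuously on $q$?*

The usual continuous choices do not answer it. For nonnegative linear systems, the basis decomposition theorem of Walkup and Wets [14] gives a continuous choice of extreme points, and hence the rank bound. The least $\ell_1$ and $\ell_2$ norm solutions obey no bound in terms of $\sigma(q)$. For $A=(I_m,\ e/(2m))$ and $f=e$, they have $m$ and $m+1$ nonzero entries, while $\sigma(q)=1$.

Under restricted isometry assumptions, LASSO minimizers have supports of size proportional to the sparsity of the signal [5,6]. In the other direction, Xu, Caramanis and Mannor [15] showed that sparsity is incompatible with uniform stability of learning algorithms. We know of no earlier work that determines the necessary support size of a continuous solution without a recovery condition.

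We call $Q\subset R^n$ *admissible* for $M$ if

- $Q$ is a finite union of polytopes, and SOL$(q,M)\neq\emptyset$ for all $q\in Q$;
- the solution map is lower semicontinuous on $Q$, that is, if $q^j\to q$ in $Q$ and $x\in\mathrm{SOL}(q,M)$, then there are $x^j\in\mathrm{SOL}(q^j,M)$ with $x^j\to x$.

A *selection* on $Q$ is a map with $x(q)\in\mathrm{SOL}(q,M)$ for all $q\in Q$. Lower semicontinuity is the standard hypothesis for continuous selections [11]. It holds when $M$ is symmetric positive semi-definite and $Q$ lies in the range of $M$. Without it no bound is possible (Example 3.1).

For $s\ge1$ and $d\ge0$, define
$$N(s,d)=(k+1)s-\frac{k(k-1)}2,\qquad k=\min\{d,s-1\}, \tag{1.1}$$
and put $N(0,d)=0$. We show that on admissible sets of dimension at most $d$, the exact worst-case support size of the best continuous selection is $(d+1)\sigma(q)$ for column sufficient matrices and $N(\sigma(q),d)$ for column adequate matrices. The first number is unbounded in $d$. The second stops growing at $d=s-1$, where it equals
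$$\frac{s^2+3s-2}{2}=1,\ 4,\ 8,\ 13,\ 19,\ \dots\qquad(s=1,2,3,4,5,\dots).$$
The upper bounds are achieved by piecewise affine selections, and the lower bounds hold for all continuous selections.

Section 2 treats column sufficient matrices by classical interpolation and covering arguments. The main results are the upper bound for column adequate matrices in Sect. 3 and its sharpness in Sect. 4. Section 5 gives applications.

We write $e$ for the vector of ones, $e_i$ for a unit vector, $\operatorname{supp}x$ for the support of $x$, and $M_{\cdot,J}$ for the columns of $M$ indexed by $J$. We use the following consequence of Hoffman's bound [7]: the solution set of a linear system of equations and inequalities with a fixed matrix is lower semicontinuous in the right-hand side, on the set where it is nonempty.

## 2 Column sufficient matrix $M$

A matrix $M$ is *column sufficient* if $z_i(Mz)_i\le0$ for all $i$ forces $z_i(Mz)_i=0$ for all $i$ [3]. Every positive semi-definite matrix has this property. If $(x,w)$ and $(x',w')$ solve the same LCP, then $z=x-x'$ satisfies $z_i(Mz)_i=-x_iw_i'-x_i'w_i\le0$. Hence
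$$x_iw_i'=0\quad\text{for all } i. \tag{2.1}$$

Let $Q$ be admissible. For disjoint index sets $J$ and $K$, the set
$$C_{J,K}=\{w-Mx:\ x,w\ge0,\ \operatorname{supp}x=J,\ \operatorname{supp}w=K\}$$
is the relative interior of a polyhedral cone. Take a finite hyperplane arrangement that includes defining hyperplanes for all these cones and for the polytopes of $Q$. Its relatively open faces that lie in $Q$ are called *cells*. They partition $Q$. We write $c'\le c$ if the cell $c'$ lies in the closure $\bar c$ of the cell $c$.

The family of supports of solutions is the same at all points of a cell $c$. Denote it by $\mathcal J(c)$, and its union by $I(c)$. Fix a total order $\preceq$ on the subsets of $\{1,\dots,n\}$ in which sets of smaller cardinality come first. Let $J(c)$ be the first member of $\mathcal J(c)$. Then $|J(c)|=\sigma(q)$ for $q\in c$.

**Lemma 2.1** *Suppose that $M$ is column sufficient, $Q$ is admissible and $c'\le c$.*

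(i) *Every member of $\mathcal J(c)$ contains a member of $\mathcal J(c')$. In particular, $J(c')\preceq J(c)$.*

(ii) *If $q\in\bar c$ and $x\in\mathrm{SOL}(q,M)$, then $\operatorname{supp}x\subseteq I(c)$ and $(Mx+q)_{I(c)}=0$.*

*Proof* (i) If $J\in\mathcal J(c)$, then $c\subseteq C_{J,K}$ for some $K$. So $c'$ lies in the closure of $C_{J,K}$. This closure consists of the vectors $w-Mx$ with $x,w\ge0$, $\operatorname{supp}x\subseteq J$ and $\operatorname{supp}w\subseteq K$.

(ii) For $q\in c$ the claim follows from (2.1). It extends to $\bar c$ by lower semicontinuity. □

For each cell choose a point $q^c\in c$ and a solution $x^c\in\mathrm{SOL}(q^c,M)$ with support $J(c)$. The barycentric subdivision with vertices $q^c$ gives continuous piecewise affine functions $\lambda_c\ge0$ on $Q$ such that
$$q=\sum_c\lambda_c(q)q^c,\qquad \sum_c\lambda_c(q)=1 .$$
The cells with $\lambda_c(q)>0$ form a chain of at most $\dim Q+1$ cells, and the largest of them contains $q$. We call it the *chain of $q$*.

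**Theorem 2.1** *Suppose that $M$ is column sufficient and $Q$ is admissible with $\dim Q\le d$. Then*
$$\hat x(q)=\sum_c\lambda_c(q)x^c \tag{2.2}$$
*is a continuous piecewise affine selection with $\|\hat x(q)\|_0\le(d+1)\sigma(q)$ for all $q\in Q$.*

*Proof* Let $q\in c$. The pair $(\hat x(q),M\hat x(q)+q)$ is a convex combination of the pairs $(x^{c'},Mx^{c'}+q^{c'})$ with $c'\le c$. It is nonnegative, and it is complementary by Lemma 2.1(ii). The sum has at most $d+1$ nonzero terms. By Lemma 2.1(i), each has at most $\sigma(q)$ nonzero entries. □

**Theorem 2.2** *For all $s\ge1$ and $d\ge0$, there are a skew-symmetric matrix $M$ and an admissible $d$-simplex $Q$ with $\sigma\equiv s$ on $Q$ such that every continuous selection has at least $(d+1)s$ nonzero entries at some point of $Q$.*

*Proof* Let $\theta=(\theta_0,\dots,\theta_d)$ range over the standard $d$-simplex. Consider nonnegative variables $u_{ij}$, $0\le i\le d$, $1\le j\le s$, subject to
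$$u_{i1}=\dots=u_{is},\qquad u_{i1}\le(d+1)\theta_i+\frac1{d+2},\qquad \sum_{i=0}^du_{i1}\ge1. \tag{2.3}$$
Split each equation into two inequalities and write the system as $Bu+p(\theta)\ge0$. Let $U(\theta)$ be its set of nonnegative solutions. Put
$$M=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix},\qquad q(\theta)=\begin{pmatrix}0\\p(\theta)\end{pmatrix},$$
and let $Q$ be the set of all $q(\theta)$.

The vector $u^*_{ij}=(d+1)\theta_i+1/(d+3)$ is positive and satisfies the inequalities in (2.3) strictly. Apply (2.1) to the solution $(u^*,0)$ and an arbitrary solution $(u,y)$. It shows that $y$ belongs to
$$Y=\{y\ge0:\ B^Ty=0,\ y\text{ vanishes outside the rows that come from equations}\}.$$
Conversely, every point of $U(\theta)\times Y$ is a solution. Thus SOL$(q(\theta),M)=U(\theta)\times Y$, and $Q$ is admissible by Hoffman's bound.

Every solution has a positive block $(u_{i1},\dots,u_{is})$. One block suffices, since $(d+1)\theta_i\ge1$ for some $i$. So $\sigma\equiv s$.

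Given a continuous selection, the closed sets $F_i=\{\theta: u_{i1}(\theta)\ge1/(d+1)\}$ cover the simplex. Moreover, $\theta\in F_i$ implies $\theta_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma [8], the sets $F_i$ have a common point. There all $d+1$ blocks are positive. □

In particular, for monotone problems the cost of continuity is unbounded even when $\sigma\equiv1$.

## 3 Column adequate matrix $M$

A matrix $M$ is *column adequate* if $z_i(Mz)_i\le0$ for all $i$ forces $Mz=0$. Such matrices are column sufficient, and they include the symmetric positive semi-definite matrices [3]. The calculation before (2.1) shows that
$$b(q):=Mx$$
is the same for all $x\in\mathrm{SOL}(q,M)$.

Throughout this section $M$ is column adequate and, except in Example 3.1, $Q$ is admissible. By Theorem 2.1, $b=M\hat x$ is continuous and piecewise affine. By Lemma 2.1(ii),
$$\mathrm{SOL}(q,M)=\{x\ge0:\ Mx=b(q),\ \operatorname{supp}x\subseteq I(c)\}\qquad\text{for }q\in c. \tag{3.1}$$

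Let $L(c)$ be the linear span of $\{b(q):q\in c\}$. Then
$$L(c')\subseteq L(c)\subseteq\operatorname{range}(M_{\cdot,J(c)})\qquad\text{for }c'\le c, \tag{3.2}$$
where the first inclusion follows from the continuity of $b$. If $L(c)=\{0\}$, then $q\ge0$ on $c$, and so $J(c)=\emptyset$.

**Lemma 3.1** *If $c'\le c$ and $L(c')=L(c)$, then $J(c')=J(c)$.*

*Proof* Take $q\in c$ close to $q^{c'}$. The vector $b(q)-b(q^{c'})$ is small and lies in $L(c)=L(c')\subseteq\operatorname{range}(M_{\cdot,J(c')})$. So a small change of $x^{c'}$ gives $x\ge0$ with support $J(c')$ and $Mx=b(q)$.

By Lemma 2.1(ii), $J(c')\subseteq I(c)$. Hence $x$ is a solution by (3.1), and $J(c)\preceq J(c')$. Lemma 2.1(i) gives the reverse relation. □

**Lemma 3.2** *Let $\dim Q\le d$, $q\in Q$ and $s=\sigma(q)\ge1$. Let $J_0,\dots,J_l$ be the distinct nonempty sets $J(c)$ along the chain of $q$. Then $l\le\min\{d,s-1\}$ and*
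$$\operatorname{rank}(M_{\cdot,J_0\cup\dots\cup J_l})\le\sum_{i=0}^l(s-i).$$

*Proof* Number the sets in the order of their first appearance along the chain, starting from the smallest cell. Let $L_i$ be the space $L(c)$ of the cell at which $J_i$ first appears. By (3.2) and Lemma 3.1,
$$\{0\}\ne L_0\subsetneq L_1\subsetneq\dots\subsetneq L_l,$$
so $\dim L_i\ge i+1$. By Lemma 2.1(i), $|J_i|\le s$. Hence $l+1\le\dim L_l\le s$. Also $l\le d$, since the chain has at most $d+1$ cells.

For $i\ge1$, the ranges of $M_{\cdot,J_{i-1}}$ and $M_{\cdot,J_i}$ both contain $L_{i-1}$. Therefore adding the columns in $J_i$ raises the rank by at most $s-i$. □

Thus the columns used by (2.2) satisfy many linear relations. To remove the redundancy continuously, we use the following form of the basis decomposition theorem [14].

**Lemma 3.3** *Let $H$ be a matrix such that $z\ge0$ and $Hz=0$ imply $z=0$. Fix a vector $p$. Let $z(r)$ minimize $(p^Tz,z_1,z_2,\dots)$ lexicographically over $\{z\ge0:Hz=r\}$. Then the columns of $H$ in $\operatorname{supp}z(r)$ are linearly independent, and $z(\cdot)$ is continuous and piecewise linear on the cone of feasible $r$.*

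*Proof* The minimizer is unique and is an extreme point, which gives the independence. Let $z\ge0$ satisfy $\operatorname{supp}z\subseteq\operatorname{supp}z(r)$. If some $z'\ge0$ with $Hz'=Hz$ were lexicographically better than $z$, then $z(r)+\varepsilon(z'-z)$ would improve $z(r)$ for small $\varepsilon>0$. So $z=z(Hz)$.

Hence $z(\cdot)$ is linear on the closed cone generated by the columns in $\operatorname{supp}z(r)$. Finitely many such cones cover the domain. □

**Theorem 3.1** *Suppose that $M$ is column adequate and $Q$ is admissible with $\dim Q\le d$. Then there is a continuous piecewise affine selection with*
$$\|x(q)\|_0\le N(\sigma(q),d)\qquad\text{for all }q\in Q.$$

*Proof* For each nonempty $J\subseteq\{1,\dots,n\}$ put
$$\mu_J(q)=\sum_{c:\,J(c)=J}\lambda_c(q)\,e^Tx^c .$$
Introduce a vector variable $z^J$ whose entries outside $J$ are zero, and a scalar variable $t_J$. Consider the linear program
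$$\begin{aligned}\min\ \ &\sum_Je^Tz^J\\ \text{s.t.}\ \ &\sum_JMz^J=b(q),\\ &e^Tz^J+t_J=2\mu_J(q),\quad z^J\ge0,\quad t_J\ge0\quad\text{for all }J.\end{aligned} \tag{3.3}$$
Grouping the terms of (2.2) by their supports gives a feasible point with objective value $\sum_J\mu_J(q)$.

Only the right-hand side of (3.3) depends on $q$. By Lemma 3.3, the lexicographic minimizer is continuous and piecewise affine in $q$. Define $x(q)=\sum_Jz^J$ at this minimizer.

If $\sigma(q)=0$, then all $\mu_J(q)$ vanish, and $x(q)=0$ is a solution. Let $s=\sigma(q)\ge1$ and $q\in c$. The sets with $\mu_J(q)>0$ are the sets $J_0,\dots,J_l$ of Lemma 3.2, and the variables of all other sets vanish. Each $J_i$ lies in $I(c)$, so $x(q)$ is a solution by (3.1).

The constraint columns of the positive variables are linearly independent. They lie in a space of dimension
$$\operatorname{rank}(M_{\cdot,J_0\cup\dots\cup J_l})+l+1 .$$
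At least one of these variables is a slack $t_J$, because the optimal value is at most $\sum_J\mu_J(q)<2\sum_J\mu_J(q)$. By Lemma 3.2,
$$\|x(q)\|_0\le\sum_{i=0}^l(s-i)+l=(l+1)s-\frac{l(l-1)}2 .$$
The right-hand side increases with $l$ for $l\le s-1$. Since $l\le\min\{d,s-1\}$, it is at most $N(s,d)$. □

The next example shows that lower semicontinuity cannot be replaced by the mere existence of a continuous selection.

*Example 3.1* Let $A=(I_m,\ e,\ e)$ and $M=A^TA$. Let $Q$ be the union of the two segments
$$-A^Te+te_{m+1},\qquad -A^Te+te_{m+2},\qquad 0\le t\le1 .$$
The vectors $e_{m+2}$ and $e_{m+1}$ are solutions on the first and second segment, respectively. So $\sigma\equiv1$, and all solutions satisfy $Ax=e$. The constant vector $(e,0,0)$ is a continuous selection.

For $t>0$, complementarity forces $x_{m+1}=0$ on the first segment and $x_{m+2}=0$ on the second. Hence every continuous selection has $m$ nonzero entries at $t=0$.

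## 4 Symmetric positive semi-definite matrix $M$

In this section we show that Theorem 3.1 is sharp. We first identify admissible sets.

**Lemma 4.1** *If $M$ is symmetric positive semi-definite, then every finite union of polytopes in $\operatorname{range}(M)$ is admissible.*

*Proof* Write $M=A^TA$ and $q=-A^Tf$, with $f$ depending linearly on $q$. The LCP is the optimality system of $\min_{x\ge0}\|Ax-f\|_2^2$. Hence
$$\mathrm{SOL}(q,M)=\{x\ge0:\ Ax=\Pi(f)\}, \tag{4.1}$$
where $\Pi$ is the projection onto the cone $AR^n_+$. Since $\Pi$ is continuous, Hoffman's bound gives lower semicontinuity. □

**Theorem 4.1** *For all $s\ge1$ and $d\ge0$, there are a symmetric positive semi-definite integer matrix $M$ and an admissible set $Q\subset\operatorname{range}(M)$ with $\dim Q\le d$ and $\sigma\equiv s$ on $Q$ such that every continuous selection has at least $N(s,d)$ nonzero entries at some point of $Q$.*

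Put $k=\min\{d,s-1\}$ and $N=N(s,d)$. Take a finite graph with vertex set $V$ and the following extension property.

(E) *Whenever $S\subseteq W\subseteq V$ and $|W|\le N$, there is a vertex outside $W$ whose neighbors in $W$ are exactly the vertices of $S$.*

Such graphs exist by the classical random construction [4]. In a uniformly random graph on $\nu$ vertices, (E) fails with probability at most $(2\nu+1)^N(1-2^{-N})^{\nu-N}$, which tends to zero. Since $N\ge s$, property (E) shows that every clique with at most $s$ vertices lies in an $s$-clique.

Define a matrix $A$ with rows indexed by $V$. It has one column
$$A_{\cdot,a}=s\,e_v-\sum_{u\in T\setminus\{v\}}e_u \tag{4.2}$$
for each pair $a=(v,T)$, where $T$ is an $s$-clique and $v\in T$. We say that $v$ *owns* the variable $x_a$. Each column has one positive entry, as in a Leontief substitution system [13].

For $S\subseteq V$, let $\Delta(S)$ be the simplex with vertices $e_v$, $v\in S$. Let $X$ be the union of the $\Delta(S)$ over all cliques $S$ with at most $k+1$ vertices. Put
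$$M=A^TA,\qquad Q=\{-A^Tf:\ f\in X\}.$$
Let $n$ be the number of columns of $A$, and let $\kappa=1/(sn)$. For $x\ge0$, let $\xi_v$ be the largest of the variables owned by $v$.

**Lemma 4.2** *Let $f\in X$ and $q=-A^Tf$. Then $\sigma(q)=s$, and every $x\in\mathrm{SOL}(q,M)$ satisfies*
$$\xi_v\ge\kappa f_v\quad(v\in V),\qquad\quad \xi_v\ge\kappa x_{(u,T)}\quad(u,v\in T). \tag{4.3}$$

*Proof* Choose an $s$-clique $T\supseteq\operatorname{supp}f$. Put $x_{(v,T)}=(f_v+1)/(s+1)$ for $v\in T$, and set the other variables to zero. Then $Ax=f$, so $\sigma(q)\le s$. By (4.1), all solutions satisfy $Ax=f$.

Row $v$ of this equation reads
$$s\sum_{T\ni v}x_{(v,T)}=f_v+\sum_{T\ni v}\ \sum_{u\in T\setminus\{v\}}x_{(u,T)} .$$
The left-hand side is at most $sn\,\xi_v$. This gives (4.3), the case $u=v$ being trivial. Finally, some $x_{(u,T)}$ is positive, and then all $s$ vertices of $T$ own positive variables. □

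The proof of Theorem 4.1 moves through the simplices of $X$ and adds one new vertex at a time. Property (E) makes each new vertex bring in many new positive variables. A parity argument keeps the earlier ones positive and yields one further variable for each dimension. Counting endpoints of paths in this way goes back to complementary pivoting [9] and to mod 2 degree theory [12].

*Proof of Theorem 4.1* The set $Q$ is admissible by Lemma 4.1, its dimension is at most $k$, and $\sigma\equiv s$ by Lemma 4.2. Regard a continuous selection as a function $x(f)$ on $X$. Suppose, for a contradiction, that $\|x(f)\|_0<N$ for all $f\in X$.

*Step 1: the objects to be constructed.* At stage $i=1,2,\dots$ we construct a column index $a_i=(v_i,T_i)$, a clique $S_i\ni v_i$ with $|S_i|\le k+1$, a set $E_i\subseteq\{1,\dots,i-1\}$ with $|E_i|=|S_i|-1$, a number $\gamma_i>0$ and a polynomial $h_i$ on $R^V$. Write $W_i=T_1\cup\dots\cup T_i$ and $S_0=W_0=\emptyset$. The following properties will hold.

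(P1) The vertex $v_i$ is outside $W_{i-1}$, and its neighbors in $W_{i-1}$ are exactly the vertices of $S_{i-1}$. We have $S_1=\{v_1\}$ and $E_1=\emptyset$. Each later stage is of one of two kinds.

- *Growth:* $S_i=S_{i-1}\cup\{v_i\}$, and $E_i$ is $E_{i-1}$ with one index added.
- *Exchange:* $S_i$ is $S_{i-1}$ with one vertex replaced by $v_i$, and $E_i=E_{i-1}$.

(P2) For every $I\subseteq\{1,\dots,i\}$, zero is a regular value of $(h_j)_{j\in I}$ on the relative interior of each simplex of $X$.

(P3) The following set is finite and has odd cardinality:
$$Z_i=\{f\in\Delta(S_i):\ h_j(f)=0\ \ (j\in E_i),\quad h_j(f)\ge0\ \ (j\le i)\}.$$

(P4) If $f\in X$ and $h_j(f)=0$ for all $j\in E_i$, then $f_v\ge\gamma_i$ for some $v\notin S_i\setminus\{v_i\}$.

(P5) With $\varepsilon_i=\kappa^2\gamma_i/4$, we have $|h_i-g_i|\le\varepsilon_i/2$ on $X$, where
$$g_i(f)=x_{a_i}(f)-\max\big(\{\varepsilon_i\}\cup\{x_{(v_i,T)}(f):\ T\ne T_i\}\big).$$

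Property (P5) has two consequences at any $f\in X$. If $\rho\ge\varepsilon_i$ is the maximum in the definition of $g_i$, then $h_i\ge0$ gives $x_{a_i}\ge\rho-\varepsilon_i/2\ge\rho/2$. Hence
$$h_i\ge0\ \Longrightarrow\ x_{a_i}>0\ \text{ and }\ x_{a_i}\ge\xi_{v_i}/2. \tag{4.4}$$
If $x_{a_i}$ is the only positive variable owned by $v_i$, then $\rho=\varepsilon_i$. Hence
$$h_i=0\ \text{ and }\ v_i\text{ owns only one positive variable}\ \Longrightarrow\ \xi_{v_i}\le3\varepsilon_i/2. \tag{4.5}$$
By (4.3) and (4.4), at a point of $Z_i$ every vertex of $W_i$ owns a positive variable. In particular, $|W_i|<N$.

*Step 2: completing a stage.* Suppose that the stages before $i$ are complete, and that $v_i$, $S_i$ and $E_i$ satisfy (P1). Suppose also that
$$Z_i'=\{f\in\Delta(S_i):\ h_j(f)=0\ \ (j\in E_i),\quad h_j(f)\ge0\ \ (j<i)\}$$
is finite of odd cardinality. For $i=1$ this holds with any vertex $v_1$.

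The simplex $\Delta(S_i\setminus\{v_i\})$ is empty or has dimension $|E_i|-1$. By (P2), it contains no common zero of the $h_j$, $j\in E_i$. Therefore $\max\{f_v:v\notin S_i\setminus\{v_i\}\}$ is positive on the compact set of their common zeros in $X$. Let $\gamma_i$ be its minimum there. This gives (P4).

At each point of $Z_i'$ we have $f_{v_i}\ge\gamma_i$, so $\xi_{v_i}\ge\kappa\gamma_i>\varepsilon_i$. Label the point by one index $(v_i,T)$ whose variable attains $\xi_{v_i}$. Some label $a_i=(v_i,T_i)$ is used an odd number of times. Then $g_i\ge0$ at the points with this label, and $g_i\le0$ at the other points of $Z_i'$.

An arbitrarily small continuous perturbation of $g_i$ makes these finitely many inequalities strict. By the Weierstrass theorem, there is a polynomial within $\varepsilon_i/4$ of $g_i$ on $X$ that has the same strict signs on $Z_i'$.

For $I\subseteq\{1,\dots,i-1\}$, the common zeros of $(h_j)_{j\in I}$ in the relative interior of a simplex of $X$ form a smooth manifold. By Sard's theorem, almost every number is a regular value of our polynomial on all of these finitely many manifolds. Subtract a sufficiently small such number and call the result $h_i$. Then (P2), (P3) and (P5) hold.

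*Step 3: starting the next stage.* Suppose that stage $i$ is complete and $|S_i|\le k$. Since $S_i\subseteq W_i$ and $|W_i|<N$, property (E) gives a vertex $v_{i+1}$ as required in (P1). The set $S'=S_i\cup\{v_{i+1}\}$ is a clique, and $\Delta(S')\subseteq X$ has dimension $|E_i|+1$. Consider
$$\Gamma=\{f\in\Delta(S'):\ h_j(f)=0\ \ (j\in E_i),\quad h_j(f)\ge0\ \ (j\le i,\ j\notin E_i)\}.$$

In the affine hull of $\Delta(S')$, the set $\Gamma$ is defined by $|E_i|$ equations and by the inequalities $f_u\ge0$ $(u\in S')$ and $h_j\ge0$ $(j\le i,\ j\notin E_i)$. At any $f\in\Gamma$, apply (P2) to the simplex whose relative interior contains $f$. It shows that the gradients of the equations and of the active inequalities are linearly independent. So at most one inequality is active at $f$.

It follows that $\Gamma$ is a compact one-dimensional manifold whose boundary consists of the points with an active inequality. Such a manifold has an even number of boundary points [12].

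The boundary points with $f_{v_{i+1}}=0$ form the set $Z_i$, which has odd cardinality. Hence some other inequality is active at an odd number of points.

- If it is $f_u\ge0$ with $u\in S_i$, put $S_{i+1}=S'\setminus\{u\}$ and $E_{i+1}=E_i$.
- If it is $h_j\ge0$, put $S_{i+1}=S'$ and $E_{i+1}=E_i\cup\{j\}$.

In both cases these points form $Z_{i+1}'$, and Step 2 applies. The vertices $v_i$ are distinct, so the process ends at a stage $m$ with $|S_m|=k+1$ and $|E_m|=k$.

*Step 4: counting.* Fix $f\in Z_m$. The clique $T_i$ contains $v_i$, so (P1) gives $T_i\cap W_{i-1}=T_i\cap S_{i-1}$. Therefore
$$|W_m|=\sum_{i=1}^m\big(s-|S_{i-1}|\big)+\sum_{i=1}^m|S_{i-1}\setminus T_i| .$$
The first stage and the $k$ growth stages contribute $\sum_{j=0}^k(s-j)$ to the first sum. Each exchange stage contributes at least $s-k\ge1$.

Let $\alpha$ be the number of exchange stages, and let $\beta=\sum_i|S_{i-1}\setminus T_i|$. Let $\delta$ be the number of vertices that own at least two positive variables at $f$. Every vertex of $W_m$ owns a positive variable, so
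$$\|x(f)\|_0\ge\sum_{j=0}^k(s-j)+\alpha+\beta+\delta. \tag{4.6}$$

We show that each $i\in E_m$ accounts for one unit of $\alpha+\beta+\delta$. Note that a removed vertex never returns to a later set $S_j$.

(a) Suppose that $v_i\notin S_m$. Then $v_i$ was removed at an exchange stage, which is counted by $\alpha$.

(b) Suppose that $v_i\in S_m$ and $v_i\notin T_l$ for some $l>i$. Then $v_i\in S_{l-1}\setminus T_l$, which is counted by $\beta$.

(c) Otherwise, $v_i\in T_l$ for all $l\ge i$. Since $E_i\subseteq E_m$, property (P4) gives a vertex $v\notin S_i\setminus\{v_i\}$ with $f_v\ge\gamma_i$. This vertex lies in $S_m$, so $v=v_l$ for some $l\ge i$. By (4.3) and (4.4),
$$\xi_{v_i}\ge\kappa x_{a_l}\ge\frac\kappa2\,\xi_{v_l}\ge\frac{\kappa^2\gamma_i}2=2\varepsilon_i .$$
Since $h_i(f)=0$, it follows from (4.5) that $v_i$ owns at least two positive variables. It is counted by $\delta$.

Different indices $i$ account for different units, so $\alpha+\beta+\delta\ge k$. Now (4.6) gives
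$$\|x(f)\|_0\ge\sum_{j=0}^k(s-j)+k=N,$$
a contradiction. □

For $s=2$ a small graph suffices, and the mechanism can be seen directly.

*Example 4.1* Use (4.2) with $s=2$ and $k=1$ on a cycle of length $\nu\ge4$. Then $M$ has order $2\nu$, and Lemma 4.2 still holds. Suppose that a continuous selection has at most three nonzero entries everywhere on $X$.

No vertex owns two positive variables, since both of its neighbors would then own one as well. So on the connected set $\{f\in X:f_v>0\}$, the vertex $v$ always uses the same edge, say $\{v,p(v)\}$.

Inside an edge $\{u,v\}$, the vertices $u,v,p(u),p(v)$ all own positive variables. The cycle has no triangle, so $p(u)=v$ or $p(v)=u$. There are as many edges as vertices. Hence, with a suitable orientation, $p(v)=v+1$ for all $v$.

At $f=e_v$, the vertex $v+1$ owns a positive variable. By continuity along the edge $\{v,v+1\}$, this variable belongs to the edge $\{v+1,v+2\}$. Thus $v$, $v+1$ and $v+2$ own positive variables near $e_v$. Moving slightly towards $e_{v-1}$ adds a fourth. This contradiction shows that $N(2,1)=4$ nonzero entries are needed.

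## 5 Applications

For a symmetric positive semi-definite matrix, the problems with $q\in\operatorname{range}(M)$ are the nonnegative least squares problems. Here one selection serves for all data.

**Corollary 5.1** *Let $M$ be symmetric positive semi-definite. There is a Lipschitz continuous, piecewise linear selection on $\operatorname{range}(M)$ that vanishes where $\sigma(q)=0$ and elsewhere satisfies*
$$\|x(q)\|_0\le\frac{\sigma(q)^2+3\sigma(q)-2}{2}.$$
*Over this class of matrices, the bound cannot be lowered at any value of $\sigma(q)\ge1$, even for selections that are only continuous.*

*Proof* We may assume $M\ne0$. By Lemma 4.1, the set $Q=\{q\in\operatorname{range}(M):\|q\|_\infty=1\}$ is admissible. Apply Theorem 3.1, and note that $N(s,d)\le N(s,s-1)$.

Since SOL$(tq,M)=t\,\mathrm{SOL}(q,M)$ for $t>0$, the selection extends by positive homogeneity. The extension is continuous and piecewise linear on a subspace, and hence Lipschitz. Sharpness is Theorem 4.1 with $d=s-1$. □

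Next consider the Markowitz problem [10]
$$\min\ \tfrac12x^TCx\qquad\text{s.t.}\quad e^Tx=1,\quad r^Tx=\rho,\quad x\ge0. \tag{5.1}$$
Here $C$ is a possibly singular covariance matrix, $r$ is the vector of expected returns, and $\min_ir_i\le\rho\le\max_ir_i$.

**Corollary 5.2** *There is a continuous piecewise affine path $x(\rho)$ of solutions of (5.1) which, at every $\rho$, holds at most twice as many assets as a sparsest solution at that $\rho$.*

*Proof* Let $A$ be the matrix obtained by stacking $C$, $e^T$ and $r^T$. By convexity, $f(\rho)=Ax$ is the same for all solutions of (5.1), and the solution set is $\{x\ge0:Ax=f(\rho)\}$. By the optimality conditions, the graph of $f$ is a finite union of polyhedra. So $f$ is continuous and piecewise affine.

By (4.1), the solution set equals SOL$(-A^Tf(\rho),A^TA)$. The vectors $-A^Tf(\rho)$ form an admissible set of dimension at most one by Lemma 4.1. Apply Theorem 3.1 and use $N(s,1)\le2s$. □

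*Remark 5.1* Applying Corollary 5.1 to the Gram matrix of $(A,-A)$ gives the same upper bound for a piecewise linear solution of $Ax=f$, $f\in\operatorname{range}(A)$, without sign constraints. The proof of Theorem 4.1 uses $x\ge0$, and we do not claim sharpness in that setting.

*Remark 5.2* These results determine support sizes, not computational cost. The selections of Sects. 2 and 3 use one sparse solution in every cell, and we give no estimate of their Lipschitz constants. The matrices in Theorem 4.1 have order at least exponential in $s$, and for $k\ge1$ the sets $Q$ used there are not convex.

## References

1. Chen, X., Xiang, S.: Newton iterations in implicit time-stepping scheme for differential linear complementarity systems. Math. Program. **138**, 579–606 (2013)
2. Chen, X., Xiang, S.: Sparse solutions of linear complementarity problems. Math. Program. **159**, 539–556 (2016)
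3. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
4. Erdős, P., Rényi, A.: Asymmetric graphs. Acta Math. Acad. Sci. Hungar. **14**, 295–315 (1963)
5. Foucart, S.: The sparsity of LASSO-type minimizers. arXiv:2209.04986 (2022)
6. Foucart, S., Tadmor, E., Zhong, M.: On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348 (2020)
7. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
8. Knaster, B., Kuratowski, C., Mazurkiewicz, S.: Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. Fund. Math. **14**, 132–137 (1929)
9. Lemke, C.E.: Bimatrix equilibrium points and mathematical programming. Manag. Sci. **11**, 681–689 (1965)
10. Markowitz, H.M.: Portfolio Selection: Efficient Diversification of Investments. Wiley, New York (1959)
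11. Michael, E.: Continuous selections. I. Ann. Math. **63**, 361–382 (1956)
12. Milnor, J.W.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
13. Veinott, A.F., Jr.: Extreme points of Leontief substitution systems. Linear Algebra Appl. **1**, 181–194 (1968)
14. Walkup, D.W., Wets, R.J.-B.: Lifting projections of convex polyhedra. Pac. J. Math. **28**, 465–475 (1969)
15. Xu, H., Caramanis, C., Mannor, S.: Sparse algorithms are not stable: a no-free-lunch theorem. IEEE Trans. Pattern Anal. Mach. Intell. **34**, 187–193 (2012)
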